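# Risk contagion under total positivity: a Potter bound for hidden regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden regular variation predicts the growth of the Marginal Mean Excess (MME) and the Marginal Expected Shortfall (MES) of asymptotically independent risks. The prediction is known to be right under uniform integrability conditions on the distribution far from the diagonal. We ask when the hidden limit measure itself decides whether these conditions hold. We show that it does, in every dimension, if the survival function is totally positive up to a constant factor. The tail indices of the limit measure then form a polymatroid, and its base polytope gives a Potter bound on the whole open orthant. As a result, the normalized expectation of every monotone payoff of power type that vanishes at the boundary converges to its integral against the limit measure, finite or not. The conditions of Das and Fasen become two explicit inequalities, which are necessary and sufficient. In the bivariate case we also find the exact worst-case growth when they fail and, under exact total positivity, the threshold for asymptotic normality of the empirical estimators at the standard rate. Stochastic monotonicity cannot replace total positivity.

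**AMS subject classifications:** Primary 60G70, 62G32; secondary 60E15, 62H05.

**Keywords:** expected shortfall, hidden regular variation, mean excess, polymatroid, Potter bound, total positivity.

## 1. Introduction

Heavy-tailed risks are often asymptotically independent, so that their joint extremes do not show in the usual limit measure. Hidden regular variation [13, 18] recovers them through a second limit measure on the open orthant. This approximates the probabilities of events in which all components are large. Risk measures, however, integrate unbounded functions over regions that reach the boundary of the orthant. In one dimension, Potter's bound justifies passing to the limit in such integrals. Hidden regular variation alone provides no comparable bound.

The issue is central for the following two measures of systemic risk. Let $\mathbf Z=(Z_1,\dots,Z_d)$, $d\ge2$, have positive components and survival function $\overline F(\mathbf x)=\Pr(\mathbf Z>\mathbf x)$. Let $A_t=\{Z_2>t,\dots,Z_d>t\}$.

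**Definition 1.1.** The *Marginal Mean Excess* and the *Marginal Expected Shortfall* at threshold $t$ are
$$\mathrm{MME}_t=\mathbf E[(Z_1-t)_+\mid A_t],\qquad \mathrm{MES}_t=\mathbf E[Z_1\mid A_t].$$

For $d=2$ and $t=\mathrm{VaR}_{1-p}(Z_2)$ these are the quantities $\mathrm{MME}(p)$ and $\mathrm{MES}(p)$ of Das and Fasen [4]. Put
$$D(t)=\overline F(t,\dots,t),\qquad g_t(x)=\frac{\overline F(tx,t,\dots,t)}{D(t)},\qquad \vartheta(t)=\frac{tD(t)}{\Pr(A_t)}.$$
Then
$$\frac{\mathrm{MME}_t}{\vartheta(t)}=\int_1^\infty g_t(x)\,dx,\qquad \frac{\mathrm{MES}_t}{\vartheta(t)}=\int_0^\infty g_t(x)\,dx.\tag{1.1}$$
Under hidden regular variation, $g_t$ converges pointwise to a function $g$ determined by the limit measure $\nu_0$. This suggests that
$$\frac{\mathrm{MME}_t}{\vartheta(t)}\to\int_1^\infty g(x)\,dx,\qquad \frac{\mathrm{MES}_t}{\vartheta(t)}\to\int_0^\infty g(x)\,dx\qquad(t\to\infty).\tag{1.2}$$
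For $d=2$, Das and Fasen prove the first limit under (B1) and the second under (B1) and (B2), where
$$\text{(B1)}\quad\lim_{M\to\infty}\lim_{t\to\infty}\int_M^\infty g_t(x)\,dx=0,\qquad\text{(B2)}\quad\lim_{M\to\infty}\lim_{t\to\infty}\int_0^{1/M}g_t(x)\,dx=0.$$

Additive and copula models are treated in [5], and particular copula families in [10]. Cai and Musta [3] obtain the limit for the MES by assuming weighted uniform convergence of the scaled copula. Like (B1) and (B2), their hypothesis concerns the distribution before the limit is taken, arbitrarily far from the diagonal. For tail dependent risks, in contrast, no such hypothesis is needed [2].

In this paper we ask when $\nu_0$ itself can tell whether its prediction (1.2) is correct. We show that one copula property is enough, namely total positivity of $\overline F$ up to a constant. It is shared by all tail dependent copulas, all Marshall–Olkin survival copulas and the bivariate Gaussian copulas with non-negative correlation. Under this property, $\nu_0$ determines a polytope $Q$ of ways to split the hidden tail index among the components. For each $\epsilon>0$, all large $t$ and **all** $\mathbf x\in(0,\infty)^d$ we prove
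$$\frac{\overline F(t\mathbf x)}{D(t)}\le C\,\min_{\mathbf q\in Q}\prod_{i=1}^d x_i^{-q_i}\cdot\max_i\max(x_i,1/x_i)^\epsilon .$$
It follows that (1.2) always holds, with infinite limits allowed, and that the same is true for a large class of other payoffs. If $[r_-,r_+]$ is the range of $q_1$ on $Q$, then
$$\text{(B1)}\iff r_+>1,\qquad\text{(B2)}\iff r_-<1.$$
The results allow several conditioning risks, an extension proposed at the end of [4].

Total positivity has been studied in extreme value theory by Röttger, Engelke and Zwiernik [19], for the densities of limit laws under asymptotic dependence. They connect it with Murota's L-convexity [17]. The same connection underlies Proposition 3.1, and the passage from L-convex functions to submodular set functions is classical [17]. Our main contribution is the uniform control of the distribution before the limit, in Theorems 3.2 and 3.4.

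Section 2 contains the assumptions. Section 3 proves the limit theorems and examines how far total positivity is needed. Section 4 treats the empirical estimators, and Section 5 concludes.

Operations and inequalities on vectors are componentwise, and $\|\cdot\|$ is the maximum norm. We write $[d]=\{1,\dots,d\}$, $\mathbf 1_S$ for the indicator vector of $S\subseteq[d]$, $\mathbf 1=\mathbf 1_{[d]}$, and $\langle\mathbf x\rangle=e^{\|\log\mathbf x\|}$. Constants $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Regular variation and polymatroids

Let $\mathbb E_0=(0,\infty)^d$. Convergence in $\mathbb M(\mathbb E_0)$ means convergence of the integrals of bounded continuous functions supported in some $[\delta,\infty)^d$, $\delta>0$; see [14]. We write $\mu(f)=\int f\,d\mu$, and $\mathcal{RV}_\rho$ for the functions regularly varying at infinity with index $\rho$. Potter's bound [1, Theorem 1.5.6] states that for $D\in\mathcal{RV}_{-\alpha_0}$ and $\epsilon>0$,
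$$\log D(e^s)-\log D(e^\tau)\le-\alpha_0(s-\tau)+\epsilon|s-\tau|+1\tag{2.1}$$
whenever $s$ and $\tau$ are both large enough.

A *polymatroid rank function* is a non-decreasing function $r$ on the subsets of $[d]$ with $r(\emptyset)=0$ and
$$r(S\cup S')+r(S\cap S')\le r(S)+r(S').$$
With $\alpha_0=r([d])$, its *base polytope* is
$$Q=\Big\{\mathbf q\in[0,\infty)^d:\ \sum_{i\in S}q_i\le r(S)\text{ for all }S,\quad\sum_{i=1}^dq_i=\alpha_0\Big\}.$$
By the greedy theorem [7, 15], $Q$ is non-empty and, for any $c\le\min_i a_i$,
$$L(\mathbf a):=\max_{\mathbf q\in Q}\mathbf q\cdot\mathbf a=\alpha_0c+\int_c^\infty r(\{i:a_i>u\})\,du.\tag{2.2}$$
Thus $L$ is non-decreasing, $L(\mathbf a+s\mathbf 1)=L(\mathbf a)+\alpha_0s$, and $L(\mathbf a\vee\mathbf b)+L(\mathbf a\wedge\mathbf b)\le L(\mathbf a)+L(\mathbf b)$. We set
$$\Pi(\mathbf x)=e^{-L(\log\mathbf x)}=\min_{\mathbf q\in Q}\prod_ix_i^{-q_i}.$$

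### 2.2. Assumptions

**Assumption R.** We have $D(t)>0$ for all $t$, and
$$\nu_t:=\frac{\Pr(\mathbf Z/t\in\cdot\,)}{D(t)}\to\nu_0\quad\text{in }\mathbb M(\mathbb E_0)\qquad(t\to\infty),$$
where $\nu_0$ is non-zero and homogeneous of order $-\alpha_0<0$.

This is the regular variation on $\mathbb E_0$ required in (A5) of [4]. Homogeneity makes the hyperplanes $\{z_i=c\}$ null sets, so
$$G_t(\mathbf x):=\frac{\overline F(t\mathbf x)}{D(t)}\to G(\mathbf x):=\nu_0(\{\mathbf z:\mathbf z>\mathbf x\}),\qquad\mathbf x\in\mathbb E_0.$$
In particular $D\in\mathcal{RV}_{-\alpha_0}$, $G(\mathbf 1)=1$ and $g(x)=G(x,1,\dots,1)$.

**Assumption T.** There is a constant $K\ge1$ such that
$$\overline F(\mathbf x)\,\overline F(\mathbf y)\le K\,\overline F(\mathbf x\vee\mathbf y)\,\overline F(\mathbf x\wedge\mathbf y),\qquad\mathbf x,\mathbf y\in\mathbb E_0.$$

For $K=1$ this says that $\overline F$ is multivariate totally positive of order two (MTP$_2$). No density is required. For continuous margins the assumption depends only on the survival copula $\widehat C$.

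**Lemma 2.1.** *Assumption T holds with $K=1$ in cases (a)–(c), and with some $K$ in cases (d) and (e).*

- *(a) $\mathbf Z$ has an MTP$_2$ density.*
- *(b) $Z_i=\min_{J\ni i}Y_J$, where the $Y_J$ are independent and indexed by a family of subsets covering $[d]$.*
- *(c) $d=2$ and $\widehat C$ is an extreme value copula.*
- *(d) $c^{-1}\overline F^*\le\overline F\le c\,\overline F^*$ for a constant $c$ and a survival function $\overline F^*$ satisfying Assumption T.*
- *(e) $\liminf_{p\downarrow0}\widehat C(p\mathbf 1)/p>0$.*

*Proof.* (a) Let $\varphi$ be the density. Then $\varphi(\mathbf z)\mathbb 1\{\mathbf z>\mathbf x\}$ is MTP$_2$ in $(\mathbf x,\mathbf z)$, and integrating out variables preserves MTP$_2$ [12].

(b) Here $\overline F$ is a product of factors $\psi(\mathbf x)=\Pr(Y_J>\max_{i\in J}x_i)$. Each satisfies $\psi(\mathbf x\vee\mathbf y)=\psi(\mathbf x)\wedge\psi(\mathbf y)$ and $\psi(\mathbf x\wedge\mathbf y)\ge\psi(\mathbf x)\vee\psi(\mathbf y)$.

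(c) The function $\widehat C(u,v)^{1/n}=\widehat C(u^{1/n},v^{1/n})$ is 2-increasing. Hence so is $\log\widehat C=\lim_n n(\widehat C^{1/n}-1)$.

(d) Multiply the constant of $\overline F^*$ by $c^4$.

(e) We have $c\min_iu_i\le\widehat C(\mathbf u)\le\min_iu_i$ for some $c>0$. The argument in (b) applies to $\min_i\overline F_i(x_i)$, so (d) gives the claim. ∎

## 3. Asymptotic behavior under total positivity

### 3.1. A Potter bound

Throughout, $\kappa=\log K$. We first identify the exponents in the bound.

**Proposition 3.1.** *(a) Under Assumptions R and T, the limits*
$$r(S)=-\lim_{u\to\infty}u^{-1}\log G(e^{u\mathbf 1_S}),\qquad S\subseteq[d],$$
*exist. They form a polymatroid rank function with $r([d])=\alpha_0$ and $r(S)>0$ for $S\neq\emptyset$. Moreover,*
$$G(\mathbf x)\ge K^{1-d}\,\Pi(\mathbf x),\qquad\mathbf x\in\mathbb E_0.\tag{3.1}$$

*(b) Every polymatroid rank function that is positive on non-empty sets arises in this way, with $K=1$.*

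*Proof.* (a) The function $h(\mathbf a)=\log G(e^{\mathbf a})$ is non-increasing, with $h(\mathbf 0)=0$ and $h(\mathbf a+s\mathbf 1)=h(\mathbf a)-\alpha_0s$. Hence it is finite and $\alpha_0$-Lipschitz. Passing to the limit in Assumption T gives
$$h(\mathbf a)+h(\mathbf b)\le h(\mathbf a\vee\mathbf b)+h(\mathbf a\wedge\mathbf b)+\kappa.\tag{3.2}$$

Fix $\mathbf a$ and $S$, and put $\psi(u)=h(\mathbf a+u\mathbf 1_S)-h(\mathbf a)+\kappa$. For $u,v\ge0$, the points $\mathbf a+(u+v)\mathbf 1_S$ and $\mathbf a+u\mathbf 1$ have minimum $\mathbf a+u\mathbf 1_S$ and maximum $\mathbf a+v\mathbf 1_S+u\mathbf 1$. Thus (3.2) yields $\psi(u+v)\le\psi(u)+\psi(v)$. By Fekete's lemma, $\psi(u)/u$ converges as $u\to\infty$ to its infimum over $u>0$. By the Lipschitz property, the limit does not depend on $\mathbf a$. So $r(S)$ exists, and
$$h(\mathbf a+u\mathbf 1_S)\ge h(\mathbf a)-u\,r(S)-\kappa,\qquad u\ge0.\tag{3.3}$$

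Monotonicity of $r$ and its values at $\emptyset$ and $[d]$ are immediate. Submodularity follows from (3.2) at $u\mathbf 1_S$ and $u\mathbf 1_{S'}$. If $S\ne\emptyset$, then $G(e^{u\mathbf 1_S})\to0$, because $\nu_0$ is finite on $(1,\infty)^d$. By (3.3) this forces $r(S)>0$.

Finally, write $\mathbf a=(\min_i a_i)\mathbf 1+\sum_ju_j\mathbf 1_{S_j}$, with $u_j>0$ and at most $d-1$ upper level sets $S_j$ of $\mathbf a$. Applying (3.3) once for each $j$ and using (2.2), we get $h(\mathbf a)\ge-L(\mathbf a)-(d-1)\kappa$.

(b) On $[0,\infty)^d$ we have $L(\mathbf a)\ge\|\mathbf a\|\min_ir(\{i\})$. We may therefore give $\log\mathbf Z$ a density $ce^{-L}$ on that set. This density is MTP$_2$, so Assumption T holds with $K=1$.

Let $\nu_0$ be the image under $\exp$ of the measure $ce^{-L(\mathbf a)}d\mathbf a$ on $\mathbb R^d$. For $t\ge1$, $\nu_t$ is the restriction of $\nu_0$ to $[1/t,\infty)^d$, so Assumption R holds. For $0<\epsilon<1$ and $u\ge0$,
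$$ce^{-\alpha_0-ur(S)}\le G(e^{u\mathbf 1_S})\le ce^{-(1-\epsilon)ur(S)}\int_{[0,\infty)^d}e^{-\epsilon L(\mathbf a)}\,d\mathbf a.$$
This identifies the rank function as $r$. ∎

From now on $Q$, $L$ and $\Pi$ belong to this rank function. They depend on $\nu_0$ alone.

**Theorem 3.2.** *Suppose Assumptions R and T hold. For every $\epsilon>0$ there are $C$ and $t_0$ such that*
$$G_t(\mathbf x)\le C\,\Pi(\mathbf x)\,\langle\mathbf x\rangle^\epsilon\qquad\text{for all }t\ge t_0\text{ and all }\mathbf x\in\mathbb E_0.\tag{3.4}$$

The same bound follows for $G$, and (3.1) shows that its exponents cannot be improved. In the proof we cut a point far from the diagonal into layers of fixed thickness. Each layer lies within a fixed distance of the diagonal, where Assumption R applies.

*Proof.* Put $H(\mathbf a)=\log\overline F(e^{\mathbf a})$. By the definition of $r$, we can choose $M>0$ such that
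$$\log G(e^{M\mathbf 1_S})+\kappa+1\le(\epsilon-r(S))M\quad\text{for all }S.$$
Then choose $s_0$ such that (2.1) holds for $s,\tau\ge s_0$ and, by Assumption R,
$$H(s\mathbf 1+M\mathbf 1_S)-H(s\mathbf 1)+\kappa\le(\epsilon-r(S))M,\qquad s\ge s_0,\ S\subseteq[d].\tag{3.5}$$

**Step 1.** Fix $\mathbf b$ with $b_*:=\min_ib_i\ge s_0$, and let $b^*=\max_ib_i$. Define
$$S(u)=\{i:b_i>u\},\qquad\Phi(s)=H(\mathbf b\vee s\mathbf 1)-H(s\mathbf 1).$$
Apply Assumption T, in logarithmic coordinates, to $\mathbf b\vee s\mathbf 1$ and $(s+M)\mathbf 1$. Their maximum is $\mathbf b\vee(s+M)\mathbf 1$, and their minimum is at least $s\mathbf 1+M\mathbf 1_{S(s+M)}$. Since $H$ is non-increasing, (3.5) gives
$$\Phi(s)\le\Phi(s+M)+\big(\epsilon-r(S(s+M))\big)M,\qquad s\ge s_0.$$
Iterate this $N=\lceil(b^*-b_*)/M\rceil$ times, starting from $s=b_*$, and note that $\Phi(s)=0$ for $s\ge b^*$. The function $r(S(u))$ is non-increasing, is at most $\alpha_0$, and vanishes for $u\ge b^*$. Therefore
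$$M\sum_{j=1}^Nr(S(b_*+jM))\ge\int_{b_*}^\infty r(S(u))\,du-\alpha_0M=L(\mathbf b)-\alpha_0b_*-\alpha_0M.$$
We obtain
$$H(\mathbf b)-H(b_*\mathbf 1)\le-L(\mathbf b)+\alpha_0b_*+\epsilon(b^*-b_*)+(\alpha_0+\epsilon)M.\tag{3.6}$$

**Step 2.** Let $\tau\ge s_0$, and suppose that $\mathbf b=\tau\mathbf 1+\mathbf a\ge s_0\mathbf 1$. Add (2.1) with $s=b_*$ to (3.6). Since $L(\mathbf b)=L(\mathbf a)+\alpha_0\tau$, we get
$$H(\tau\mathbf 1+\mathbf a)-H(\tau\mathbf 1)\le-L(\mathbf a)+3\epsilon\|\mathbf a\|+C.\tag{3.7}$$

**Step 3.** For $\tau\ge s_0$ and arbitrary $\mathbf a$, put $\mathbf a'=\mathbf a\vee(s_0-\tau)\mathbf 1$. Then $\|\mathbf a'\|\le\|\mathbf a\|$, $L(\mathbf a')\ge L(\mathbf a)$, and Step 2 applies to $\mathbf a'$. Assumption T at $\tau\mathbf 1+\mathbf a$ and $s_0\mathbf 1$, together with $H\le0$, gives
$$H(\tau\mathbf 1+\mathbf a)\le H(\tau\mathbf 1+\mathbf a')+\kappa-H(s_0\mathbf 1).$$
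Thus (3.7) holds for all $\mathbf a$, with a larger $C$. This is (3.4) with $3\epsilon$ in place of $\epsilon$. ∎

### 3.2. General payoffs

**Definition 3.3.** A function $f:\mathbb E_0\to[0,\infty)$ is a *payoff* if

- (i) it is non-decreasing in each coordinate;
- (ii) it tends to $0$ when any one coordinate tends to $0$ and the others are fixed;
- (iii) it is *of power type*, that is, definable in the ordered real field with all real constants and all power functions $x\mapsto x^a$.

Condition (iii) holds for any function built from coordinates and constants by finitely many arithmetic operations, real powers, maxima, minima and indicators of inequalities. It is preserved by taking suprema over sets described in this way. We use one fact about this class, due to Miller [16]: *a function of power type of one variable $u$ is either eventually zero or asymptotic, as $u\to\infty$, to $cu^a$ for some $c\ne0$ and $a\in\mathbb R$.*

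**Theorem 3.4.** *Suppose Assumptions R and T hold. For every payoff $f$,*
$$\lim_{t\to\infty}\frac{\mathbf Ef(\mathbf Z/t)}{D(t)}=\nu_0(f)\in[0,\infty].$$
*The limit is finite if and only if*
$$f(\mathbf x)\,\Pi(\mathbf x)\to0\quad\text{as }\langle\mathbf x\rangle\to\infty.\tag{3.8}$$

*Proof.* **Step 1.** Suppose $\nu_0(f)<\infty$. We have
$$f(\mathbf x)G(\mathbf x)=\int f(\mathbf x)\mathbb 1\{\mathbf z>\mathbf x\}\,\nu_0(d\mathbf z),$$
and the integrand is at most $f(\mathbf z)$. Fix $\mathbf z$. If $\mathbf x<\mathbf z$ and $\langle\mathbf x\rangle>\|\mathbf z\|$, then some coordinate of $\mathbf x$ equals $1/\langle\mathbf x\rangle$. By (i) and (ii), the integrand therefore tends to $0$ as $\langle\mathbf x\rangle\to\infty$. Dominated convergence and (3.1) give (3.8).

**Step 2.** Suppose (3.8) holds. The function $\Pi$ is a minimum of finitely many monomials, one for each vertex of $Q$. Hence
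$$u\mapsto\sup\{f(\mathbf x)\Pi(\mathbf x):\langle\mathbf x\rangle=u\},\qquad u\ge1,$$
is of power type. It is locally bounded and tends to $0$. By Miller's theorem, $f(\mathbf x)\Pi(\mathbf x)\le C\langle\mathbf x\rangle^{-\delta}$ for some $\delta>0$.

Partition $\mathbb E_0$ into the boxes $B_{\mathbf k}=\prod_i(e^{k_i},e^{k_i+1}]$, $\mathbf k\in\mathbb Z^d$. Since $\Pi(e^{\mathbf k})=e^{\alpha_0}\Pi(e^{\mathbf k+\mathbf 1})$, Theorem 3.2 with $\epsilon=\delta/2$ yields
$$\int_{B_{\mathbf k}}f\,d\nu_t\le f(e^{\mathbf k+\mathbf 1})\,G_t(e^{\mathbf k})\le Ce^{-\delta\|\mathbf k\|/2},\qquad t\ge t_0.$$
The same bound holds for $\nu_0$, and it is summable in $\mathbf k$. Thus $\nu_0(f)<\infty$ and
$$\lim_{R\to\infty}\sup_{t\ge t_0}\int_{\langle\mathbf z\rangle>R}f\,d\nu_t=0.\tag{3.9}$$

**Step 3.** Let $f^-$ and $f^+$ be the lower and upper semicontinuous envelopes of $f$. For $c>1$, monotonicity gives $f(\mathbf z/c)\le f^-(\mathbf z)\le f^+(\mathbf z)\le f(c\mathbf z)$. By homogeneity,
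$$c^{-\alpha_0}\nu_0(f)\le\nu_0(f^-)\le\nu_0(f^+)\le c^{\alpha_0}\nu_0(f),$$
so $\nu_0(f^\pm)=\nu_0(f)$. The portmanteau theorem now gives, for every $R$,
$$\liminf_{t\to\infty}\nu_t(f)\ge\nu_0(f),\qquad\limsup_{t\to\infty}\int_{\langle\mathbf z\rangle\le R}f\,d\nu_t\le\nu_0(f).$$
The first inequality settles the case $\nu_0(f)=\infty$. Otherwise (3.9) holds by Steps 1 and 2, and the convergence follows. ∎

**Remark 3.5.** Condition (iii) cannot be dropped. Take $Z_1=\dots=Z_d$ with tail asymptotic to $t^{-\alpha_0}\log t$. Let $f(\mathbf z)=\psi(\min_iz_i)$, where $\psi$ is non-decreasing, vanishes near $0$ and satisfies $\psi(x)\sim x^{\alpha_0}/\log^2x$. Then $\nu_0(f)<\infty$, but $\nu_t(f)=\infty$ for every $t$.

**Corollary 3.6.** *Suppose Assumptions R and T hold.*

*(a) Let $\emptyset\ne I\subsetneq[d]$ and $s_i>0$ for $i\in I$. The ratio*
$$\frac1{D(t)}\,\mathbf E\Big[\prod_{i\in I}(Z_i/t)^{s_i}\prod_{j\notin I}\mathbb 1\{Z_j>t\}\Big]$$
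*converges to the corresponding $\nu_0$-integral. This is finite if and only if*
$$\alpha_0-r([d]\setminus S)<\sum_{i\in S}s_i<r(S)\qquad\text{for all non-empty }S\subseteq I.$$

*(b) Let $\mathbf W\in\mathbb E_0$ be independent of $\mathbf Z$. Suppose $\mathbf E\prod_i(W_i\vee1)^{q_i+\epsilon}<\infty$ for some $\mathbf q\in Q$ and $\epsilon>0$. Then*
$$\frac{\Pr(W_iZ_i>tx_i\text{ for all }i)}{D(t)}\to\mathbf E\,G(\mathbf x/\mathbf W)<\infty,\qquad\mathbf x\in\mathbb E_0.$$

*Proof.* (a) Put $s_j=0$ for $j\notin I$. Since $L$ is positively homogeneous and Lipschitz, (3.8) says that $L(\mathbf a)>\mathbf s\cdot\mathbf a$ for every $\mathbf a\neq\mathbf 0$ with $a_j\ge0$ for $j\notin I$. By (2.2), $L$ is additive along the decomposition
$$\mathbf a=\int_0^\infty\mathbf 1_{\{i:a_i>u\}}\,du+\int_0^\infty\big(-\mathbf 1_{\{i:a_i<-u\}}\big)\,du.$$
So it is enough to test $\mathbf a=\mathbf 1_S$ with $\emptyset\ne S\subseteq[d]$ and $\mathbf a=-\mathbf 1_S$ with $\emptyset\ne S\subseteq I$. As $r$ is non-decreasing and positive on non-empty sets, the first family also reduces to $S\subseteq I$. These are the stated inequalities.

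(b) The ratio equals $\mathbf E\,G_t(\mathbf x/\mathbf W)$. For $t\ge t_0$, Theorem 3.2 gives
$$G_t(\mathbf x/\mathbf W)\le G_t(\mathbf x/(\mathbf W\vee\mathbf 1))\le C_{\mathbf x}\prod_i(W_i\vee1)^{q_i+\epsilon}.$$
Dominated convergence applies. ∎

Without Assumption T, the Breiman theorem of Janssen and Drees [11, Theorem 2.3] gives (b) when each $W_i$ has a moment of order greater than $\alpha_0$. For independent $W_i$, part (b) lets the components share this order, since $\sum_iq_i=\alpha_0$.

### 3.3. The MME and the MES

Define
$$r_+=r(\{1\})=\max_{\mathbf q\in Q}q_1,\qquad r_-=\alpha_0-r(\{2,\dots,d\})=\min_{\mathbf q\in Q}q_1.$$

**Theorem 3.7.** *Suppose Assumptions R and T hold. Then both limits in (1.2) hold in $(0,\infty]$, and*
$$\text{(B1)}\iff\int_1^\infty g(x)\,dx<\infty\iff r_+>1,$$
$$\text{(B2)}\iff\int_0^1g(x)\,dx<\infty\iff r_-<1.$$
*If $K=1$, then (B1) holds if and only if $xg(x)<1$ for some $x>1$, and (B2) holds if and only if $xg(x)<1$ for some $x<1$.*

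*Proof.* Put $\pi(x)=\min(x^{-r_-},x^{-r_+})$. By (3.1) and (3.4),
$$g(x)\ge K^{1-d}\pi(x),\qquad\sup_{t\ge t_0}g_t(x)\le C\pi(x)\max(x,1/x)^\epsilon.\tag{3.10}$$
If $r_+>1$, take $\epsilon<r_+-1$. Dominated convergence gives $\int_M^\infty g_t\to\int_M^\infty g<\infty$ for every $M\ge1$, and hence (B1). Also $xg(x)\to0$ as $x\to\infty$.

If $r_+\le1$, then $xg(x)\ge K^{1-d}$ for all $x\ge1$. Thus $\int_M^\infty g=\infty$, and Fatou's lemma gives $\int_M^\infty g_t\to\infty$ for every $M\ge1$.

The same argument applies on $(0,1]$, with the cases $r_-<1$ and $r_-\ge1$. Now use (1.1). ∎

**Remark 3.8.** Since $r_-\le r_+$, at least one of (B1) and (B2) holds unless $r_-=r_+=1$. For an exchangeable pair we have $r_-+r_+=\alpha_0$. In that case (B1) is automatic when $\alpha_0>2$, and (B2) is automatic when $\alpha_0<2$.

When a limit in (1.2) is infinite, the same two indices give the worst possible error of the rate $\vartheta$.

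**Theorem 3.9.** *Let $d=2$ and suppose Assumptions R and T hold. Let $\overline F_1\in\mathcal{RV}_{-\alpha}$ with $\alpha>1$, and $\overline F_2\in\mathcal{RV}_{-\beta}$. Then*
$$\alpha_0-\beta\le r_-\le r_+\le\alpha.\tag{3.11}$$
*Define*
$$\Delta_+=\frac{(1-r_+)(\alpha_0-\alpha)}{\alpha-r_+}\ \text{ if }r_+<1,\qquad\Delta_-=\frac{(r_--1)(\alpha_0-\beta)}{r_-}\ \text{ if }r_->1,$$
*and let each be $0$ otherwise. Then*
$$\mathrm{MME}_t\le\vartheta(t)\,t^{\Delta_++o(1)},\qquad\mathrm{MES}_t\le\vartheta(t)\,t^{\max(\Delta_+,\Delta_-)+o(1)}.\tag{3.12}$$
*For all parameters satisfying (3.11), $\alpha>1$ and $\alpha_0>\max(\alpha,\beta)$, there is a model with Pareto margins and $K=1$ that attains both exponents.*

*Proof.* Apply Assumption T to $(x,\eta)$ and $(\eta,y)$, and let $\eta\downarrow0$. This gives $\overline F_1(x)\overline F_2(y)\le K\overline F(x,y)$. Taking $y=t_0$ and using (3.10), we get $\overline F_1(x)=O(x^{-r_++\epsilon})$, so $r_+\le\alpha$. In the same way $r(\{2\})\le\beta$. This proves (3.11). Note also that $\alpha_0\ge\max(\alpha,\beta)$, since $D\le\min(\overline F_1,\overline F_2)$.

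If $r_+\le1$, put $v=(\alpha_0-\alpha)/(\alpha-r_+)$. By (3.10) and Karamata's theorem,
$$\int_1^{t^v}g_t\le Ct^{v(1-r_++\epsilon)},\qquad\int_{t^v}^\infty g_t\le\int_{t^v}^\infty\frac{\overline F_1(tx)}{D(t)}\,dx=t^{v(1-r_+)+o(1)}.$$
If $r_-\ge1$, put $w=(\alpha_0-\beta)/r_-$. Then
$$\int_{t^{-w}}^1g_t\le Ct^{w(r_--1+\epsilon)},\qquad\int_0^{t^{-w}}g_t\le\frac{t^{-w}\overline F_2(t)}{D(t)}=t^{w(r_--1)+o(1)}.$$
In the remaining cases the integrals are bounded, by Theorem 3.7. This proves (3.12).

For attainment, let
$$\ell(a,b)=\max\Big\{a,\ b,\ \max_{q\in\{r_-,r_+\}}\Big(\frac q\alpha a+\frac{\alpha_0-q}\beta b\Big)\Big\},\qquad a,b\ge0.$$
This function is convex and homogeneous, and by (3.11) it lies between $a\vee b$ and $a+b$. By Pickands' characterization [8], $\exp\{-\ell(-\log u_1,-\log u_2)\}$ is an extreme value copula. Use it as the survival copula of Pareto margins with indices $\alpha$ and $\beta$. Then $K=1$ by Lemma 2.1(c), and
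$$\overline F(x,y)=\min\{x^{-\alpha},y^{-\beta},\Pi(x,y)\}\quad(x,y\ge1),\qquad\Pi(x,y)=\min_{q\in\{r_-,r_+\}}x^{-q}y^{q-\alpha_0}.$$
For each $\mathbf x$ we have $G_t(\mathbf x)=\Pi(\mathbf x)$ when $t$ is large, and $\Pi$ tends to $0$ as either argument tends to infinity. So Assumption R holds with the prescribed indices. If $r_+<1$, then $g_t(x)=x^{-r_+}$ on $[1,t^v]$. If $r_->1$, then $g_t(x)=x^{-r_-}$ on $[t^{-w},1]$. Integrating gives the matching lower bounds. When an exponent is $0$, the lower bound follows from Theorem 3.7. ∎

In particular, the contagion criterion of [4] holds here without assuming (B1). We have $\vartheta\in\mathcal{RV}_{1+\beta-\alpha_0}$, so $\mathrm{MME}_t\to\infty$ if $\alpha_0<\beta+1$. If $\alpha_0>\beta+1$, then (3.11) forces $r_+>1$, and $\mathrm{MME}_t\to0$.

### 3.4. Examples and the role of total positivity

**Example 3.10 (Tail dependence).** Suppose Assumption R holds, the margins are identical and continuous, and $\liminf_{t\to\infty}D(t)/\overline F_1(t)>0$. Lemma 2.1(e) applies, and $r(S)=\alpha_0$ for all non-empty $S$. Thus $[r_-,r_+]=[0,\alpha_0]$, and (B1) and (B2) both hold as soon as $\alpha_0>1$. This agrees with [2].

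**Example 3.11 (Gaussian copula).** Take Pareto($\alpha$) margins and a non-singular correlation matrix $\Sigma$. Suppose that $\Sigma^{-1}$ has non-positive off-diagonal entries, so that the density is MTP$_2$ [12], and that $\mathbf q=\alpha\Sigma^{-1}\mathbf 1>\mathbf 0$. Assumption R holds with $G(\mathbf x)=\prod_ix_i^{-q_i}$ [6, 9], so $Q=\{\mathbf q\}$. Hence (B1) holds exactly when $q_1>1$, and (B2) exactly when $q_1<1$. For $d=2$ we have $q_1=\alpha/(1+\rho)$. More generally, $\mathrm{MES}_t/\vartheta(t)\to\infty$ whenever $Q$ is a single point.

**Example 3.12 (Common shocks).** In Lemma 2.1(b), let $Y_J$ be Pareto($\lambda_J$), and put $\lambda_J=0$ for absent shocks. Then
$$G(\mathbf x)=\prod_J\big(\max_{i\in J}x_i\big)^{-\lambda_J},\qquad r(S)=\sum_{J\cap S\ne\emptyset}\lambda_J.$$
So $r_+$ is the tail index $\alpha$ of $Z_1$, and $r_-=\lambda_{\{1\}}$. For the bivariate Marshall–Olkin survival copula with $\gamma_1=\gamma_2=\gamma$, condition (B2) therefore holds exactly when $\alpha(1-\gamma)<1$. This is an exception to the statement in [4] that (B2) fails for that family.

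The next example shows that the most familiar weaker notion of positive dependence is not enough.

**Example 3.13 (Stochastic monotonicity).** Take Pareto(2) margins and $\widehat C=(C_0+C_1+C_2)/3$, where
$$C_0(u,v)=\min(uv^{1/4},u^{1/4}v),\qquad C_1(u,v)=\min(u,u^{3/10}v),\qquad C_2(u,v)=C_1(v,u).$$
These are Marshall–Olkin copulas, each concave in each argument. So $\mathbf Z$ is exchangeable and each component is stochastically increasing in the other.

On the diagonal $C_0$ has order $5/4$, while $C_1$ and $C_2$ have order $13/10$. Assumption R thus holds with $g(x)=\min(x^{-2},x^{-1/2})$, which is integrable, and $\vartheta(t)\sim t^{1/2}/3$. However, $C_1(x^{-2},t^{-2})=x^{-2}$ for $x\ge t^{10/7}$, and $C_2(1\wedge x^{-2},t^{-2})=t^{-2}$ for $x\le t^{7/10}$. Hence
$$\mathrm{MME}_t\ge t^{4/7}/3,\qquad\mathrm{MES}_t-\mathrm{MME}_t\ge t^{7/10}/3.$$
Both (B1) and (B2) fail, although both limit integrals are finite.

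Among the smooth bivariate models of Wadsworth and Tawn [20, Section 3] there is a converse on the logarithmic scale. Suppose that for all $w,x,y>0$, as $p\downarrow0$,
$$\widehat C(p^w,p)=p^{\lambda(w)+o(1)},\qquad\frac{\widehat C(p^wx,py)}{\widehat C(p^w,p)}\to x^{\lambda'(w)}y^{\lambda(w)-w\lambda'(w)},\tag{3.13}$$
where $\lambda$ is continuously differentiable, $0<\lambda'\le1$ and $\lambda(w)>w\lambda'(w)$. Convexity of $\lambda$, also discussed in [20], is equivalent to submodularity of $(a,b)\mapsto b\lambda(a/b)$. It therefore says that $\widehat C$ is totally positive at the points $(p^a,p^b)$ up to a factor $p^{o(1)}$.

**Proposition 3.14.** *Suppose (3.13) holds and $\lambda$ is not convex. Then there are Pareto margins with $\mathbf EZ_1<\infty$ for which Assumption R holds and $\int_1^\infty g<\infty$, but (B1) fails.*

*Proof.* There are $w_0<w_1$ and $\gamma\in(0,1)$ with
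$$\frac{\lambda(w_1)-\lambda(w_0)}{w_1-w_0}<\gamma<\lambda'(w_0).$$
Otherwise, differentiation would show that every chord slope is non-decreasing in its left endpoint, and $\lambda$ would be convex.

Take Pareto indices $1/\gamma$ and $1/(\gamma w_0)$, and let $p=\overline F_2(t)$. Then $\overline F_1(t)=p^{w_0}$. By (3.13), Assumption R holds with $g(x)=x^{-\lambda'(w_0)/\gamma}$, which is integrable at infinity. At $x_t=p^{-\gamma(w_1-w_0)}$, however,
$$x_tg_t(x_t)=p^{\lambda(w_1)-\lambda(w_0)-\gamma(w_1-w_0)+o(1)}\to\infty.$$
Since $\int_M^\infty g_t\ge(x_t-M)g_t(x_t)$, condition (B1) fails. ∎

## 4. Estimation of the MME and the MES

Let $d=2$, and let $\mathbf Z_i=(Z_i^{(1)},Z_i^{(2)})$, $i=1,\dots,n$, be independent copies of $\mathbf Z$. Write $\hat t$ for the $k$th largest of the $Z_i^{(2)}$. The empirical estimators
$$\widehat{\mathrm{MME}}=\frac1k\sum_{i=1}^n(Z_i^{(1)}-\hat t)_+\mathbb 1\{Z_i^{(2)}>\hat t\},\qquad\widehat{\mathrm{MES}}=\frac1k\sum_{i=1}^nZ_i^{(1)}\mathbb 1\{Z_i^{(2)}>\hat t\}$$
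are shown to be consistent in [4]. Cai and Musta [3] prove asymptotic normality of the second, assuming weighted uniform convergence at a polynomial rate and a polynomial upper bound on $k$. Under total positivity neither assumption is needed at the intermediate level $k/n$.

**Theorem 4.1.** *Suppose Assumptions R and T hold with $K=1$, $F_2$ is continuous, and $D(t)/\overline F_2(t)\to0$. Let $k/n\to0$, choose $t=t_n$ with $\overline F_2(t)=k/n$, and assume that $m:=nD(t)\to\infty$.*

*(a) Let $r_+>1$. Assume that $F_2$ is eventually absolutely continuous with $\liminf_{s\to\infty}sF_2'(s)/\overline F_2(s)>0$. If $r_+>2$, then*
$$\sqrt m\,\Big(\frac{\widehat{\mathrm{MME}}}{\mathrm{MME}_t}-1\Big)\Rightarrow N\bigg(0,\ \frac{2\int_1^\infty(x-1)g(x)\,dx}{\big(\int_1^\infty g(x)\,dx\big)^2}\bigg).$$

*(b) Let $r_-<1<r_+$. If $r_+>2$, then*
$$\sqrt m\,\Big(\frac{\widehat{\mathrm{MES}}}{\mathrm{MES}_t}-1\Big)\Rightarrow N\bigg(0,\ \frac{2\int_0^\infty xg(x)\,dx}{\big(\int_0^\infty g(x)\,dx\big)^2}\bigg).$$

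*In either part, if instead $r_+\le2$, the absolute value of the left-hand side tends to infinity in probability.*

*Proof.* Take the payoff $f(\mathbf z)=(z_1-1)_+\mathbb 1\{z_2>1\}$ in (a) and $f(\mathbf z)=z_1\mathbb 1\{z_2>1\}$ in (b). Then $0<\nu_0(f)<\infty$, and the stated variance is $\nu_0(f^2)/\nu_0(f)^2$. By (3.10), for $\zeta\ge1$ we have $\nu_0(f^\zeta)<\infty$ exactly when $\zeta<r_+$. Put
$$\Gamma(s)=\sum_{i=1}^nsf(\mathbf Z_i/s),\qquad\mu(s)=\mathbf E[sf(\mathbf Z/s)].$$
Both functions are non-increasing. The ratio of the estimator to its target is $\Gamma(\hat t)/(n\mu(t))$.

**Step 1.** We replace $\hat t$ by $t$. Fix $R>0$ and put $\delta=R/\sqrt k$, which tends to $0$ because $k\ge m$. Choose $t^-<t<t^+$ with $\overline F_2(t^\pm)=(1\mp\delta)k/n$. Chebyshev's inequality for the numbers of exceedances of $t^\pm$ gives
$$\limsup_{n\to\infty}\Pr(\hat t\notin[t^-,t^+])\le2/R^2.$$
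Apply Assumption T to $(x,s)$ and $(\eta,s')$ with $s<s'$, and let $\eta\downarrow0$. As $K=1$, this shows that $\overline F(x,s)/\overline F_2(s)$ is non-decreasing in $s$. Consequently
$$\overline F(x,t^-)-\overline F(x,t^+)\le2\delta\,\overline F(x,t),\qquad x>0.$$
In (b), integration over $x>0$ gives $\mu(t^-)-\mu(t^+)\le2\delta\mu(t)$. In (a), integration over $x>t^+$ gives
$$\mu(t^-)-\mu(t^+)\le2\delta\mu(t)+(t^+-t^-)D(t^-).$$
Here $\log(t^+/t^-)=O(\delta)$ by the condition on $F_2'$, and $\mu(t)\sim tD(t)\nu_0(f)$. So $\mu(t^-)-\mu(t^+)=O(\delta\mu(t))$ in both cases.

On the event $\hat t\in[t^-,t^+]$ we have $|\Gamma(\hat t)-\Gamma(t)|\le\Gamma(t^-)-\Gamma(t^+)$. Since $m/k\to0$ and $R$ is arbitrary, Markov's inequality shows that
$$\sqrt m\,\frac{\Gamma(\hat t)-\Gamma(t)}{n\mu(t)}\to0\quad\text{in probability}.$$

**Step 2.** Put $V_i=f(\mathbf Z_i/t)$ and $U_n=m^{-1/2}\sum_i(V_i-\mathbf EV_i)$. Then $n\mathbf EV_1^\zeta=m\,\nu_t(f^\zeta)$ and
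$$\sqrt m\,\Big(\frac{\Gamma(t)}{n\mu(t)}-1\Big)=\frac{U_n}{\nu_t(f)},\qquad\nu_t(f)\to\nu_0(f).$$
Suppose $r_+>2$ and take $2<\zeta<r_+$. By Theorem 3.4,
$$\operatorname{Var}U_n=\nu_t(f^2)-D(t)\nu_t(f)^2\to\nu_0(f^2),\qquad m^{-\zeta/2}n\mathbf EV_1^\zeta=m^{1-\zeta/2}\nu_t(f^\zeta)\to0.$$
Lyapunov's theorem gives the normal limit.

**Step 3.** Suppose $r_+\le2$, so that $\nu_0(f^2)=\infty$. The characteristic function $\phi_n$ of $U_n$ satisfies
$$|\phi_n(u)|^2=\Big(\mathbf E\cos\frac{u(V_1-V_2)}{\sqrt m}\Big)^n\le\exp\Big\{-\Pr(V_2=0)\;n\,\mathbf E\Big[1-\cos\frac{uV_1}{\sqrt m}\Big]\Big\},$$
and $\Pr(V_2=0)\ge1-k/n$.

Let $0\le\chi\le1$ be continuous with compact support in $\mathbb E_0$. As $f$ is bounded on this support, for large $n$ we have
$$n\,\mathbf E\big[1-\cos(uV_1/\sqrt m)\big]\ge\tfrac14u^2\,\nu_t(f^2\chi).$$
Since $f$ is lower semicontinuous, the lower limit of the right-hand side is at least $u^2\nu_0(f^2\chi)/4$. Letting $\chi\uparrow1$ shows that $\phi_n(u)\to0$ for every $u\ne0$. With $N$ standard normal, $\mathbf Ee^{-U_n^2/2}=\mathbf E\phi_n(N)\to0$. Hence $|U_n|\to\infty$ in probability. ∎

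**Remark 4.2.** In the four Gaussian copula designs simulated in [4], $r_+=\alpha/(1+\rho)$ lies between $1.05$ and $1.34$. In these designs the empirical MME is consistent, but no admissible choice of $k$ gives it the rate $\sqrt m$.

## 5. Conclusion

When the survival function is totally positive up to a constant, the hidden limit measure bounds the joint tail on the whole orthant. Its prediction for any payoff is then correct, and a polytope read off from the limit measure decides whether the predicted constant is finite. For the MME and the MES this replaces the uniform integrability conditions by the inequalities $r_+>1$ and $r_-<1$.

Assumption T is not preserved by mixing, as Example 3.13 shows. The additive and mixture models of [4, 5] therefore still need their own arguments. Our converse is limited to smooth bivariate models and the logarithmic scale. Theorem 4.1 concerns intermediate levels; extrapolation beyond the sample also requires control of the slowly varying part of $\vartheta$.
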